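# The changing metric conjugate gradient algorithm beyond the BFGS update

Claude

*Autonomous unpublished manuscript*

Buckley showed that, for a strictly convex quadratic and exact line searches, the conjugate gradient algorithm may be restarted anywhere in a BFGS-updated metric without altering its iterates. Under the same assumptions we treat the other Broyden updates. If their parameters lie in $[0,\phi]$ with $\phi<1$, where $0$ is BFGS and $1$ is DFP, then for any choice of restart points the function values are exactly those of an unrestarted conjugate gradient run on a second quadratic. Its condition number is at most $\kappa/(1-\phi)$, where $\kappa$ is that of the given problem. For large $\kappa$ and $0\le\phi\le1$, the worst-case number of steps per digit, over all dimensions and restart points, is of exact order $\min\{\kappa,\sqrt{\kappa/(1-\phi)}\}$. We also determine when the iterates themselves are unaltered, and show that one extra term in the search direction preserves them for every positive definite Broyden update.

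*Key words:* Minimization, Conjugate gradient, Quasi-Newton, Broyden class, Rate of convergence.

## Introduction

Buckley [3] considered a conjugate gradient (CG) algorithm whose metric is changed by a quasi-Newton (QN) update at arbitrarily chosen points, each change being followed by a restart. He proved that on a quadratic the BFGS update leaves the CG iterates unchanged, and he gave an example in which the DFP update does not. Our aim is to find what replaces his theorem for the rest of the Broyden class.

When an update is made at every step, the positive definite members of the class all reproduce CG (Myers [12], Broyden [2], Dixon [5]; see Bourhis et al. [1] for recent refinements). Nazareth [13], Nocedal [15] and Nazareth and Nocedal [14] studied finite termination for methods of variable storage. Kolda, O'Leary and Nazareth [11] showed that BFGS is the only member whose limited memory version terminates in $n$ steps, and that a full memory QN method which skips $p$ updates terminates in $n+p$ steps. Forsgren and Odland [6] characterized the matrices which give a direction parallel to that of CG.

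These results concern coincidence with CG or finite termination. They do not give the speed of Buckley's algorithm once it has left the CG path, and a separate estimate for each cycle yields only a rate of steepest descent type if the cycles are short. Theorem 1 shows that an exact relation with CG nevertheless survives throughout the convex class, DFP excepted. Theorems 2 and 3 concern the points themselves, and each contains Buckley's conclusion as a special case. Theorem 4 shows that the rate given by Theorem 1 has the right order and that the exception is real: with DFP, omitting one update in three can reduce the algorithm to the speed of steepest descent.

Three ideas are borrowed. Greenbaum [9] identified a disturbed CG run with an exact run on another problem, in her work on rounding errors. The link between tridiagonal forms, loaded strings and continued fractions is classical [7]. The distinction between $\phi<1$ and $\phi=1$ is familiar from the convergence theory of Byrd, Nocedal and Yuan [4].

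## Background

Throughout, line searches and arithmetic are exact, and $f(x)=\frac12x^TAx$ with $A$ symmetric positive definite. We assume $x_0\ne0$ and write
$$g_k=Ax_k,\qquad \delta_k=x_k-x_{k-1},\qquad \gamma_k=g_k-g_{k-1},$$
$$\Delta_k=\delta_k^T\gamma_k=2f(x_{k-1})-2f(x_k),\qquad m_k=1/g_k^THg_k,$$
where $H$ is the matrix in use for the step away from $x_k$.

The CG algorithm with a positive definite metric $H=B^{-1}$ is
$$d_1=-Hg_0,\qquad x_k=x_{k-1}+\lambda_kd_k,\qquad d_{k+1}=-Hg_k+\frac{g_k^TH\gamma_k}{g_{k-1}^THg_{k-1}}\,d_k. \tag{1}$$
We call it *ordinary* if $H=I$. Its standard properties [10] are as follows. The vectors $\delta_1,\dots,\delta_k$ span the same space as $Hg_0,\dots,Hg_{k-1}$, namely the $k$th Krylov space of $HA$ and $Hg_0$. The point $x_k$ minimizes $f$ on the translate of this space through $x_0$. Moreover
$$g_i^THg_j=0,\quad \delta_i^T\gamma_j=0\quad(i\ne j),\qquad g_j^T\delta_i=\begin{cases}0,&j\ge i,\\-\Delta_i,&j<i.\end{cases} \tag{2}$$
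Expanding $\delta_k$ in the vectors $Hg_j$ therefore gives
$$B\delta_k=-\Delta_k\sum_{j<k}m_jg_j. \tag{3}$$
If the eigenvalues of $HA$ lie in $[\mu,L]$ and $\kappa=L/\mu$, then (see [16])
$$f(x_k)\le4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}f(x_0),\qquad f(x_k)\le\frac{L\,x_0^TBx_0}{2(2k+1)^2}. \tag{4}$$
The underlying Chebyshev bound is attained [8]. In particular, for each $k$ there is a problem for which $f(x_k)$ is at least a quarter of the first bound.

The Broyden update of $H$ by a pair $\delta,\gamma$ is
$$H^*=\Big(I-\frac{\delta\gamma^T}{\delta^T\gamma}\Big)H\Big(I-\frac{\gamma\delta^T}{\delta^T\gamma}\Big)+\frac{\delta\delta^T}{\delta^T\gamma}-\alpha ww^T,\qquad w=\frac{H\gamma}{\gamma^TH\gamma}-\frac{\delta}{\delta^T\gamma}. \tag{5}$$
We admit only those $\alpha$ for which $H^*$ is positive definite. The inverse then has the form
$$B^*=B-\frac{B\delta\delta^TB}{\delta^TB\delta}+\frac{\gamma\gamma^T}{\delta^T\gamma}+\phi\,(\delta^TB\delta)\,\hat w\hat w^T,\qquad \hat w=\frac{\gamma}{\delta^T\gamma}-\frac{B\delta}{\delta^TB\delta}, \tag{6}$$
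and we call $\phi$ the *parameter* of the update. BFGS is $\phi=0$, DFP is $\phi=1$, and all members of the convex class $0\le\phi\le1$ are admissible.

## The changing metric algorithm

Let a positive definite $H_0$ and integers $0=Q_0<Q_1<\cdots$ be given. In its $i$th *cycle* the algorithm starts (1) afresh at $x_{Q_{i-1}}$ with $H=H_{i-1}$ and runs to $x_{Q_i}$. It then obtains $H_i=B_i^{-1}$ by updating $H_{i-1}$ with the pair $\delta_{Q_i},\gamma_{Q_i}$ and a parameter $\phi_i$. Buckley's theorem concerns $\phi_i\equiv0$.

Put $V_0=\mathbb R^n$ and $V_i=\{v\in V_{i-1}:\gamma_{Q_i}^Tv=0\}$. We first record the usual hereditary property.

**Lemma 1.** *We have $x_{Q_i}\in V_i$ and $H_iAV_i\subset V_i$. Hence cycle $i+1$, however far it is continued, stays in $V_i$.*

**Proof.** We show by induction that $x_{Q_i}\in V_i$ and that $B_i\delta_{Q_l}=\gamma_{Q_l}$ for $1\le l\le i$. Given this, $H_iA$ fixes each $\delta_{Q_l}$. Being self-adjoint in the inner product defined by $A$, it also preserves their orthogonal complement, which is $V_i$.

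Let $\delta,\gamma$ be the next update pair. Since $\delta\in V_i$, we have $\delta^TB_i\delta_{Q_l}=\gamma^T\delta_{Q_l}=0$. Thus (6) preserves the old equations and adds $B_{i+1}\delta=\gamma$. Finally, $\gamma^Tx_{Q_{i+1}}=\delta^Tg_{Q_{i+1}}=0$. ∎

Since $\dim V_i=n-i$, the algorithm reaches the minimizer at some step $N$, which may exceed $n$. We regard the last cycle as ending there with a BFGS update.

We now describe a single cycle. Number its points $x_0,\dots,x_s$, let $B,V$ be its matrix and subspace, and let $B^*,V^*$ result from its update, with parameter $\phi$. Let $K=\operatorname{span}(\delta_1,\dots,\delta_s)$. For $v\in V$ put
$$\eta_j=g_j^Tv\quad(0\le j\le s),\qquad \bar\eta=\sum_{j<s}m_j\eta_j\Big/\sum_{j<s}m_j,$$
and let $A_+(v)$ and $B_+(v)$ be the squared distances from $v$ to $K$ in the norms defined by $A$ and $B$.

**Lemma 2.** *By adding an element of $K$ to $v$ one can give $\eta_0,\dots,\eta_{s-1}$ any values, without changing $\eta_s$, $A_+(v)$ or $B_+(v)$. Also*
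$$v^TAv=\sum_{j=1}^s\frac{(\eta_j-\eta_{j-1})^2}{\Delta_j}+A_+(v),\qquad v^TBv=\sum_{j<s}m_j\eta_j^2+B_+(v). \tag{7}$$
*The subspace $V^*$ is given by $\eta_{s-1}=\eta_s$, and on it*
$$v^TB^*v=\phi\sum_{j<s}m_j\eta_j^2+(1-\phi)\sum_{j<s}m_j(\eta_j-\bar\eta)^2+B_+(v). \tag{8}$$

**Proof.** By (2), the $\delta_j$ form an $A$-orthogonal basis of $K$, the $Hg_j$ with $j<s$ form a $B$-orthogonal basis, and $g_s$ is orthogonal to $K$. This gives the first assertion and (7). The equation $\gamma_s^Tv=0$ is $\eta_{s-1}=\eta_s$, and under it (6) becomes
$$v^TB^*v=v^TBv-(1-\phi)\frac{(\delta_s^TBv)^2}{\delta_s^TB\delta_s}.$$
By (2) and (3) the fraction equals $\bar\eta^2\sum_{j<s}m_j$, and (8) follows. ∎

The main theorem joins the cycles into one CG run.

**Theorem 1.** *Let the eigenvalues of $H_0A$ lie in $[\mu,L]$, where $\mu>0$. Let the $Q_i$ be arbitrary, and suppose $0\le\phi_i\le\phi<1$ for all $i$. Then there is a symmetric $N\times N$ matrix $T$, with eigenvalues in $[(1-\phi)\mu,\,L]$, and a point $y_0$ such that the ordinary CG iterates $y_k$ for $\frac12y^TTy$ satisfy*
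$$\tfrac12y_k^TTy_k=f(x_k)\quad(0\le k\le N),\qquad \|Ty_k\|^2=1/m_k\quad(0\le k<N).$$
*Furthermore $\|y_0\|^2\le x_0^TB_0x_0/(1-\phi)$.*

**Proof.** Put $c_j=1-\phi_i$ for $Q_{i-1}\le j<Q_i$, and let
$$E_q(\xi)=\sum_{j=1}^q(\xi_j-\xi_{j-1})^2/\Delta_j.$$
We claim that if $q=Q_i$, $v\in V_i$, $\xi_q=g_q^Tv$, and $\xi_0,\dots,\xi_{q-1}$ are arbitrary real numbers, then
$$\mu\Big(\sum_{j<q}c_jm_j\xi_j^2+v^TB_iv\Big)\le E_q(\xi)+v^TAv\le L\Big(\sum_{j<q}m_j\xi_j^2+v^TB_iv\Big). \tag{9}$$
The proof of the claim will use only $0\le\phi_i\le1$. Taking all $\xi_j=\xi_q$ on the left, and $\xi_j=0$ for $j<q$ on the right, we note that (9) implies
$$\mu\,v^TB_iv\le v^TAv\le L\,v^TB_iv\qquad(v\in V_i). \tag{10}$$

For $i=0$ the claim is our hypothesis. Assume it for $i-1$, and put $p=Q_{i-1}$, $q=Q_i$. Apply Lemma 2 to cycle $i$, and let $\sum'$ denote summation over $p\le j<q$. The induction hypothesis then says that
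$$\mu\Big(\sum_{j<p}c_jm_j\xi_j^2+{\sum}'m_j\xi_j^2+B_+(v)\Big)\le E_q(\xi)+A_+(v)\le L\Big(\sum_{j<q}m_j\xi_j^2+B_+(v)\Big) \tag{11}$$
for $v\in V_{i-1}$, $\xi_q=g_q^Tv$ and arbitrary $\xi_0,\dots,\xi_{q-1}$.

Now fix $v\in V_i$ and $\xi$. Let $\eta_j=g_j^Tv$ for $p\le j\le q$, so that $\eta_{q-1}=\eta_q=\xi_q$, and set $\eta_j=\eta_p$ for $j<p$. Then $v^TAv=E_q(\eta)+A_+(v)$. With $G=\sum'm_j(\eta_j-\bar\eta)^2$ we have
$$\mu G\le E_q(\eta)\le LG.$$
To see this, apply (10) for $i-1$ to two elements of $K$. The one with coordinates $\eta_j-\eta_q$ $(p\le j<q)$ gives the left inequality, because $\bar\eta$ minimizes $\sum'm_j(\eta_j-t)^2$ over $t$. The one with coordinates $\eta_j-\bar\eta$ gives the right inequality.

By (8), $v^TB_iv\ge G+B_+(v)$. Hence adding $E_q(\eta)\le LG$ to the right half of (11) proves the right half of (9).

For the left half we may assume $\xi_q\ge0$, by changing all signs if necessary. Define $\zeta$ by
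$$\zeta_q=\xi_q,\qquad \zeta_{j-1}-\zeta_j=\big[(\xi_j-\xi_{j-1})^2+\phi_i(\eta_j-\eta_{j-1})^2\big]^{1/2}.$$
Then $E_q(\zeta)=E_q(\xi)+\phi_iE_q(\eta)$ and $\zeta_j\ge|\xi_j|$. The triangle inequality, applied to the plane vectors $(\sqrt{1-\phi_i}\,\xi_j,\sqrt{\phi_i}\,\eta_j)$, also gives
$$\zeta_j^2\ge(1-\phi_i)\xi_j^2+\phi_i\eta_j^2.$$
Use the left half of (11) with $\zeta$ in place of $\xi$, and add $(1-\phi_i)\mu G\le(1-\phi_i)E_q(\eta)$. In view of (8), the left half of (9) follows. This proves the claim.

Next choose orthogonal vectors $\hat g_0,\dots,\hat g_{N-1}$ in $\mathbb R^N$ with $\|\hat g_j\|^2=1/m_j$, put $\hat g_N=0$, and define
$$T=\sum_{j=1}^N(\hat g_j-\hat g_{j-1})(\hat g_j-\hat g_{j-1})^T/\Delta_j.$$
If $\xi_j=\hat g_j^Ty$, then $y^TTy=E_N(\xi)$ and $\|y\|^2=\sum_{j<N}m_j\xi_j^2$. So (9), with $q=N$ and $v=0$, gives the stated bounds on the eigenvalues.

Let $F_k=2f(x_k)=\sum_{j>k}\Delta_j$, and define $y_k$ by $\hat g_j^Ty_k=F_{\max(j,k)}$ for all $j$. Then
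$$Ty_k=-\sum_{j>k}(\hat g_j-\hat g_{j-1})=\hat g_k,\qquad y_k^TTy_k=F_k.$$
In the basis $\hat g_j$ the matrix $T$ is tridiagonal with nonzero off-diagonal elements, so $\operatorname{span}(\hat g_0,\dots,\hat g_{k-1})$ is the $k$th Krylov space of $T$ and $\hat g_0$. This space contains $y_k-y_0$ and is orthogonal to $Ty_k$. Hence $y_k$ is the $k$th CG iterate.

Finally, in cycle $i$ the points $x_p$ and $x_q$ differ by an element of $K$. By (2), $g_j^Tx_p=F_j$ and $g_j^Tx_q=F_q$ for $p\le j\le q$. Thus (7) and (8) give
$$x_p^TB_{i-1}x_p-x_q^TB_ix_q={\sum}'m_j(F_j^2-\phi_iF_q^2)\ge(1-\phi){\sum}'m_jF_j^2.$$
Summing over the cycles completes the proof, since $\|y_0\|^2=\sum_{j<N}m_jF_j^2$. ∎

Applying (4) to $T$, we obtain for every choice of restart points
$$f(x_k)\le4\Big(\frac{\sqrt\kappa-\sqrt{1-\phi}}{\sqrt\kappa+\sqrt{1-\phi}}\Big)^{2k}f(x_0),\qquad f(x_k)\le\frac{L\,x_0^TB_0x_0}{2(1-\phi)(2k+1)^2}. \tag{12}$$
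Neither the dimension nor the number of restarts appears here.

## The case of identical points

Buckley's theorem and the classical result for $Q_i=i$ are the two extremes of the following criterion. In this section the updates need not belong to the convex class.

**Theorem 2.** *With any admissible updates, the changing metric algorithm generates the same points as (1) with $H=H_0$ if and only if $\phi_i=0$ for every $i$ such that $Q_i-Q_{i-1}\ge2$ and $g_{Q_i}\ne0$.*

**Proof.** Take one cycle, numbered as in Lemma 2, with $g_s\ne0$. Let $x_{s+1},x_{s+2},\dots$ be the points obtained by continuing it without an update. They lie in $V^*$, by Lemma 1 and (2). For $k>s$ and $v\in V^*$, equations (2), (3) and (6) give
$$v^TB^*\delta_k=-\Delta_k\,v^T\Big(\phi\sum_{j<s}m_jg_j+\sum_{s\le j<k}m_jg_j\Big). \tag{13}$$

Suppose that $\phi=0$ or $s=1$. In the latter case $v^Tg_0=v^Tg_1$. In either case, therefore, the right side of (13) is $v^Th$ for some $h\in\operatorname{span}(g_s,\dots,g_{k-1})$ independent of $v$. By Lemma 1, $H^*h\in V^*$, and so $\delta_k=H^*h$. By induction on $k$, the independent vectors $\delta_{s+1},\dots,\delta_k$ span the $(k-s)$th Krylov space of $H^*A$ and $H^*g_s$. As $g_k$ is orthogonal to them, the restarted algorithm also produces $x_k$. Applying this to successive cycles proves sufficiency.

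Conversely, consider the first cycle with $s\ge2$, $\phi\ne0$ and $g_s\ne0$. By what we have just shown, its continuation is the original CG sequence. We may take $v=\delta_1$ in (13), which gives
$$\delta_1^TB^*\delta_{s+1}=\phi\,m_0\Delta_1\Delta_{s+1}\ne0.$$
But $\delta_1^TB^*(H^*g_s)=0$, so the restart direction is not parallel to $\delta_{s+1}$. ∎

The restriction on the updates can be removed at the cost of keeping one old pair $d_p,\gamma_p$. At $x_k$, let $H$ be the current matrix, after the update if one is made there. Let $p$ be the largest of the indices $1,\dots,k$ at which *no* update was made, and take
$$d_{k+1}=-Hg_k+\frac{g_k^TH\gamma_p}{d_p^T\gamma_p}\,d_p. \tag{14}$$
The second term is omitted if there is no such $p$. Nazareth [13] admits general Broyden updates in a different way, by letting the metric lag one step behind.

**Theorem 3.** *For arbitrary $Q_i$ and arbitrary admissible updates, the directions (14) generate the same points as (1) with $H=H_0$. If all the updates are BFGS, (14) is Buckley's algorithm.*

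**Proof.** Let $\delta_1,\dots,\delta_N$ now be the steps of (1) with $H=H_0$, and suppose that the points agree up to $x_k$, where $k<N$. Let $J$ be the set of indices in $\{1,\dots,N\}$ not yet used for an update, and put $h_{jl}=\gamma_j^TH\gamma_l$.

We claim that $h_{jl}=0$ for $j\ne l$ unless $j$ and $l$ are consecutive elements of $J$. For $H_0$ this follows from (2). An update at $t$ gives $H^*\gamma_t=\delta_t$, so that $h^*_{jt}=0$ for $j\ne t$, while (5) gives
$$h^*_{jl}=h_{jl}-\alpha\,h_{jt}h_{lt}/h_{tt}^2\qquad(j,l\ne t).$$
Thus a new off-diagonal element can only join the two neighbours of $t$, and the claim follows.

Since $g_k=-\sum_{l>k}\gamma_l$, the vector $Hg_k$ is conjugate to every $\delta_j$ with $j\le k$ and $j\ne p$. Therefore (14) is conjugate to all of $\delta_1,\dots,\delta_k$. The span of $\delta_1,\dots,\delta_{k+1}$ contains $H_0g_0,\dots,H_0g_k$ and hence, by induction from (5), the range of $H-H_0$. So $d_{k+1}$ is a multiple of $\delta_{k+1}$. It is nonzero because $g_k^Td_{k+1}=-g_k^THg_k<0$.

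If $\alpha=0$ always, no new elements are created, and the second term of (14) vanishes at every update point. At the other points $p=k$, and (14) is (1). ∎

## The case $\phi$ near 1

We return to the unmodified algorithm and show that the deterioration in (12) really occurs. Put
$$\omega=\max\big\{\sqrt{(1-\phi)/\kappa},\ 1/\kappa\big\}.$$

**Theorem 4.** (a) *If $H_0A$ has condition number at most $\kappa$ and $0\le\phi_i\le\phi\le1$, then $f(x_k)\le4e^{-4\omega k}f(x_0)$ for any choice of the $Q_i$.*

(b) *There are absolute constants $C$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $0\le\phi\le1$ and $k\ge1$. Take $H_0=I$, $\phi_i\equiv\phi$ and $(Q_1,Q_2,\dots)=(2,3,5,6,8,9,\dots)$. Then in some finite dimension there are a quadratic of condition number at most $\kappa$ and a point $x_0$ for which $f(x_k)\ge e^{-C\omega k}f(x_0)$.*

Here the condition number is the ratio of the extreme eigenvalues. For (b) we shall construct a problem which the algorithm reproduces, apart from scale, every three steps.

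It is convenient to allow $A$ to be a bounded self-adjoint operator with positive lower bound on a real Hilbert space. Lemmas 1 and 2 hold there without change. To a cycle, numbered as in Lemma 2, attach for $z\le0$ the functions
$$Y(z)=\inf\{v^T(A-zB)v:\eta_0=1\},\qquad X(z)=\inf\{A_+(v)-zB_+(v):\eta_s=1\},$$
where $v$ ranges over $V$. Note that $Y(0)=1/(2f(x_0))$. Write $\langle\Delta\rangle Z=Z/(1+\Delta Z)$, which for $Z\ge0$ is the minimum of $(1-t)^2/\Delta+Zt^2$ over $t$. Successive minimization in (7) gives
$$Y=-m_0z+\langle\Delta_1\rangle\big(-m_1z+\cdots+\langle\Delta_s\rangle X\big). \tag{15}$$
If the cycle reaches the minimizer, the fraction terminates and $Y$ is rational. Otherwise $B_+(v)\ge\eta_s^2/g_s^THg_s$, so $X\to\infty$ as $z\to-\infty$. The behaviour of $Y$ at $-\infty$ then determines $m_0,\Delta_1,\dots,\Delta_s$ in turn, and so $Y$ determines $X$.

By (7) and (8), the function $Y$ of the next cycle is $X+D$. Here $D$ is the minimum of the terms of $v^T(A-zB^*)v$ other than $A_+-zB_+$, subject to $\eta_{s-1}=\eta_s=1$. For $s=1$ it is $-\phi m_0z$. For $s=2$, $m_0=\Delta_1=1$ and $m_1=\nu$, put $\eta_0=1+t$ and $z_0=(1+\nu)/(\phi+\nu)$. Then
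$$D=\min_t\big[(1-z/z_0)t^2-2\phi zt-\phi(1+\nu)z\big]=-\phi(1+\nu)z-\frac{\phi^2z^2}{1-z/z_0}. \tag{16}$$
Multiplying $Y$ by a positive constant multiplies $X$ and $D$ by the same constant.

**Lemma 3.** *There are positive absolute constants $\varepsilon_0,c,L,\nu,b$ with the following property. Let $r=1-\varepsilon$ and $\phi=1-\theta$, where $0<\varepsilon\le\varepsilon_0$ and $0\le\theta\le\varepsilon_0$, and let $D$ be the rational function (16). Then there are a number $a>0$ and non-rational functions $X,Y$, with $X\to+\infty$ as $z\to-\infty$, such that*
$$Y=-z+\langle1\rangle\big(-\nu z+\langle b\rangle X\big),\qquad X+D=-\frac z9+\langle a\rangle\Big(\frac Yr+\frac{\phi z}9\Big). \tag{17}$$
*Moreover $1/Y(z)=\int d\sigma(\lambda)/(\lambda-z)$ for a probability measure $\sigma$ on $[c\varepsilon^2/(\varepsilon+\theta),\,L]$.*

**Proof.** Put $M=-D-z/9$ and $u=1/r-\phi/9$, and define polynomials $p_j(z)$ by
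$$\begin{pmatrix}p_1&p_2\\p_3&p_4\end{pmatrix}=\begin{pmatrix}1&0\\a&1\end{pmatrix}\begin{pmatrix}1&-uz\\0&1\end{pmatrix}\begin{pmatrix}1&0\\r&1\end{pmatrix}\begin{pmatrix}1&-\nu z/r\\0&1\end{pmatrix}\begin{pmatrix}1&0\\rb&1\end{pmatrix}.$$
Eliminating $Y$ from (17) leaves $X=M+(p_1X+rp_2)/(p_3X+rp_4)$. Since $p_1p_4-p_2p_3=1$, the solutions are
$$X=\frac{\tau-2rp_4+S}{2p_3},\qquad \tau=p_1+Mp_3+rp_4,\qquad S^2=\tau^2-4r. \tag{18}$$
We must locate the zeros of $R_\pm=(1-z/z_0)(\tau\pm2\sqrt r)$, which are polynomials of degree at most four.

*A limiting case.* Let $\beta=(144+9\sqrt6)/125$, and fix $b=\beta-1>0$. When $\nu=\varepsilon=\theta=0$, multiplication gives
$$R_-=z^2\big[a+\beta-\tfrac8{81}a\beta(8+z)\big],\qquad R_+=R_-+4(1-z),$$
$$p_3=a+\beta-\tfrac89a\beta z,\qquad p_1-p_4=\tfrac89(a-\beta)z.$$
For $a=(144-9\sqrt6)/125$ we have $a+\beta=288/125$ and $a\beta=162/125$, so that
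$$R_-=\tfrac{16}{125}z^2(10-z),\qquad R_+=\tfrac{16}{125}(\tfrac52-z)^2(5-z),\qquad p_3=\tfrac{144}{125}(2-z). \tag{19}$$

*Perturbation.* At the double zero $z=5/2$ we have $\partial R_+/\partial a=\frac{25}4(1-\frac{28}{27}\beta)\ne0$. Apply the implicit function theorem to the equations $R_+=\partial R_+/\partial z=0$. It gives $a$ as a smooth function of small $(\nu,\varepsilon,\theta)$ such that $R_+$ keeps a real double zero $z_*$ near $5/2$. We make this choice of $a$. The simple zeros in (19) persist as real zeros $z_3\approx5$ of $R_+$, $z_4\approx10$ of $R_-$, and $t_1\approx2$ of $p_3$. Also $p_1-rp_4<0$ at $t_1$.

Near $z=0$, with $\ell=a+r+rb$, we find
$$\tau-2\sqrt r=(1-\sqrt r)^2-(e_1\varepsilon+e_2\theta)z+h(z)z^2,$$
$$e_1=\frac{\ell(1+\nu)-\nu(a+r)}r-ua,\qquad e_2=\ell\Big(\frac{10}9+\nu\Big),$$
where $h$ is analytic in $z$ and the parameters. In the limiting case $e_1>1.4$, $e_2>0$ and $h(0)=1.28$. Since $\frac14-\frac{1.4}2+\frac{1.28}4<0$, for small parameters with $\varepsilon>0$ and $\theta\ge0$ the expression is negative at $z=\varepsilon/2$. It is positive at $z=0$ and $z=1/2$. The two zeros of $R_-$ near the origin are therefore real, say $0<z_1<z_2$. Because $h>0$ there,
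$$z_1\ge\frac{\varepsilon^2}{4(e_1\varepsilon+e_2\theta)}. \tag{20}$$

Now fix a small $\nu>0$, and then take $\varepsilon_0$ sufficiently small. At infinity $M=-\tilde mz+O(1)$, with $\tilde m$ close to $1/9$. The quadratic
$$p_3=ap_1+r(1+b-\nu bz)$$
has leading coefficient $au\nu rb>0$, and equals $-ab$ at $z=(1+b)/(\nu b)$. Its second zero $t_2$ lies beyond this large number, and so $p_1(t_2)>0$. At a zero of $p_3$ we have $p_1p_4=1$, whence $\tau(t_2)=p_1+r/p_1\ge2\sqrt r$. But $\tau\to-\infty$ as $z\to+\infty$. This supplies the remaining zeros, $z_5$ of $R_-$ and $z_6$ of $R_+$, and altogether
$$0<z_1<z_2<z_0<t_1<z_*<z_3<z_4<t_2\le z_5<z_6.$$

*The choice of root.* Let $\Gamma>0$ be the common leading coefficient of $R_\pm$. In (18) take
$$S=\Gamma\,\frac{z_*-z}{1-z/z_0}\prod_{i=1}^6(z_i-z)^{1/2},$$
with principal square roots. Then $X$ is meromorphic off the intervals $[z_1,z_2]$, $[z_3,z_4]$, $[z_5,z_6]$, and is real on the rest of the real axis. It is not rational, and $X=-\tilde mz+O(1)$ at infinity.

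On the upper sides of the three intervals, $\operatorname{Im}S$ has signs $-,+,-$, while $p_3$ has signs $+,-,+$. Hence $\operatorname{Im}X\le0$ there. The only possible poles are $z_0$, $t_1$ and $t_2$.

At $z_0$ the limit of $(1-z/z_0)\tau$ is $\phi^2z_0^2p_3(z_0)>0$. The limit of $(1-z/z_0)S$ has the same modulus and is negative, so $X$ has no pole there.

At $t_1$ and $t_2$ we have $S\ge0$ and $S^2=(p_1-rp_4)^2$. The numerator in (18) is thus $(p_1-rp_4)+|p_1-rp_4|$. It vanishes at $t_1$. At $t_2$ it is nonnegative and $p_3'>0$, so the residue is nonnegative. (If $t_2=z_5$, there is only an integrable singularity, of order at most $1/2$.)

Cauchy's formula now gives
$$X(z)=-\tilde mz+\text{const}-\int\frac{d\rho(\lambda)}{\lambda-z}$$
for a nonnegative measure $\rho$ on $[z_1,z_6]$. In particular, $X$ maps the upper half-plane into the lower one and decreases on $(-\infty,z_1)$.

*The measure.* Define $Y$ by the first equation of (17). Then $1/Y$ maps the upper half-plane into itself and is asymptotic to $-1/z$. By the Nevanlinna representation, it is the transform of a probability measure $\sigma$.

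Since $\nu$ is fixed, the expansions $X=-\tilde mz+O(1)$ and $Y=-z+O(1)$ are uniform in $\varepsilon$ and $\theta$. So $1/Y$ is real analytic beyond an absolute constant $L$.

At the other end let $\mu=c\varepsilon^2/(\varepsilon+\theta)\le c\varepsilon$. For small $c$, (20) gives $\mu<z_1$. At $z=\mu$ we have $S>0$, $\tau-2rp_4=\varepsilon+O(\mu)$ and $0<2p_3<5$. Thus, for small $c$, $X(z)\ge X(\mu)\ge\varepsilon/6$ whenever $z\le\mu$. It follows from (17), with $c$ and $\varepsilon_0$ small, that $Y$ is analytic and positive on $(-\infty,\mu]$. Hence $\sigma$ is carried by $[\mu,L]$. ∎

**Proof of Theorem 4.** (a) Each step does at least as well as an exact search along $-Hg_k$. Inequality (10) was proved for $0\le\phi_i\le1$, so the Kantorovich inequality on $V_i$ gives
$$f(x_{k+1})\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2f(x_k)\le e^{-4/\kappa}f(x_k).$$
If $\phi<1$, (12) also gives $f(x_k)\le4e^{-4k\sqrt{(1-\phi)/\kappa}}f(x_0)$. Together these prove (a).

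(b) Let $\mathcal K_j=\operatorname{span}(g_0,\dots,A^{j-1}g_0)$. Since $H_0=I$, induction shows that $x_j-x_0\in\mathcal K_j$, and that the changes made in $H$ up to $x_j$ have range in $\mathcal K_{j+1}$. So the algorithm is never ahead of ordinary CG. If $1-\phi>\varepsilon_0$, the result therefore follows from the sharpness of (4).

Let $\theta=1-\phi\le\varepsilon_0$. Take $\varepsilon=C_1\omega$ with $C_1=\max(1,2L/c)$; this is at most $\varepsilon_0$ when $\kappa_0$ is large. Then
$$\frac{c\varepsilon^2}{\varepsilon+\theta}\ge\frac{cC_1}{2\kappa}\ge\frac L\kappa.$$
With $\sigma$ from Lemma 3, let $A$ be multiplication by $\lambda$ in $L^2(\sigma)$, and choose $x_0$ so that $g_0=1$. The condition number is at most $\kappa$, and the function attached to the first cycle is the $Y$ of the lemma.

Compare (15) with (17). The first cycle has $m_0=\Delta_1=1$, $m_1=\nu$ and $\Delta_2=b$, and it passes the function $X+D$ to the second. The second cycle consists of one step, with $m_2=1/9$ and $\Delta_3=a$, and it passes on
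$$(Y/r+\phi z/9)-\phi z/9=Y/r.$$
Neither cycle reaches the minimizer, since these functions are not rational. The pattern now repeats, and evaluation at $z=0$ gives $f(x_{3j})=r^jf(x_0)$. In particular $f(x_k)\ge(1-C_1\omega)^kf(x_0)$.

Finally, restrict $f$ to $x_0+\mathcal K_n$ with $n>k$. This gives a quadratic in $n$ variables, of condition number at most $\kappa$, on which the first $k$ steps are unchanged. By (4) its minimum value tends to zero as $n\to\infty$. For large $n$ its relative error at $x_k$ is therefore at least $e^{-2C_1\omega k}$. ∎

For $\kappa\ge\kappa_0$, the worst-case number of steps needed to reduce $f$ by a factor $e^{-t}$, with $t\ge1$, is thus of exact order
$$t\,\min\big\{\kappa,\ \sqrt{\kappa/(1-\phi)}\big\}.$$
It also follows that, when $1-\phi\ge1/\kappa$, the bound $\kappa/(1-\phi)$ on the condition number of $T$ in Theorem 1 can be improved by at most an absolute factor. We have not determined the best such factor. Among fixed members of the convex class, BFGS is the only one which always keeps the CG points, and DFP is the only one which can lose the $\sqrt\kappa$ rate.
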